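# Paying Only for the Regions That Matter: The Minimax Rate of Cost-Aware Long-Tailed Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In cost-aware long-tailed classification, each instance carries its own misclassification cost. He et al. (2024) bound the resulting risk by partitioning the feature space and adding up one variance-dependent term per region. Their bound is linear in the number $L$ of classes, charges the shared prediction heads again in every region, and has a leading term that ignores the costs. In this work, we determine what a region partition can guarantee. For every sample size, every $L$, and every profile of region masses, costs and feature variances, we identify the dimension-free minimax risk under margin realizability up to universal constants. It is attained by a polynomial-time perceptron that updates on negative cycles in a graph of classes. We also prove a high-probability bound for all norm-bounded linear classifiers that is within a factor $O(\sqrt{\log L})$ of this rate. This bound needs neither realizability nor bounded features, and it holds for all partitions simultaneously. With $K$ comparable regions, it reduces the leading term of He et al. by a factor of order $\sqrt{KL/\log L}$.

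## Introduction

Long-tailed problems have many classes, and some of the rare instances are expensive to misclassify. He et al. (2024) model this situation by attaching a cost in $[0,1]$ to each instance. They partition the feature space into $K$ regions and study a classifier that fits every region with a margin. Let $p_k$ be the mass of region $k$, and let $v_k$ be its feature variance in units of the margin. If the regional sample sizes are replaced by their means $Np_k$, their Theorem 1 bounds the excess risk by

$$
16L\sum_{k=1}^K\sqrt{\frac{p_kv_k}{N}}+\frac{2K\log(3K/\delta)}{3N}, \tag{1}
$$

plus a term involving the variance of the loss in each region. This bound does not depend on how far apart the regions are, whereas ordinary margin bounds grow with the radius of the whole feature space.

However, (1) treats the regions as unrelated problems, although a single set of heads serves all of them. Its first term also charges a cheap region as much as an expensive one. Since the bound is meant to guide the choice of partition, it matters which of these features are real.

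In this paper, we answer this question with matching upper and lower bounds. Let $C_k$ bound the costs in region $k$. We show that the variances combine into the single term $\sqrt{L\sum_kC_k^2p_kv_k/N}$. In addition, each region pays $LC_k/N$, because its center acts as $L$ free biases. A region that is rare or tightly concentrated pays less and drops out of the shared term. Theorem 1 gives the resulting bound for every classifier, with a factor $\sqrt{\log(4L)}$ on the shared term. Theorem 2 removes that factor for a specific algorithm. Theorem 3 shows that, for every profile, no learner can do better by more than a constant factor.

## Related Work

### Multiclass and Cost-Sensitive Margin Bounds

The factor $L$ in (1) comes from the analysis of Kuznetsov, Mohri, and Syed (2014). When each head has bounded norm, the covering-number bounds of Lei et al. (2019) give $\sqrt L$, up to logarithms of $N$ and $L$. Cortes et al. (2025, 2026) prove margin bounds for imbalanced and cost-sensitive problems. For two classes, Larsen and Schalburg (2025) give the tight bound for all large-margin halfspaces, and Hanneke and Kontorovich (2026) give the sharp bound for the hard-margin SVM. For linear heads, all of these depend on the norms of the features. They become vacuous when the regions move apart while the margin and the regional variances stay fixed.

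### Bounds from Regions and Feature Variance

Partitions underlie the robustness bounds of Xu and Mannor (2012) and region-based active learning (Cortes et al. 2019). Chuang et al. (2021) and Galanti, György, and Hutter (2022) control the error through the concentration of features within each class. The trade-off between $K/N$ and a residual variance resembles the spectral bound for local Rademacher complexities of kernel classes (Bartlett, Bousquet, and Mendelson 2005). The closest result is that of He et al. (2024). We know of no earlier minimax characterization in their setting.

### Proof Techniques

Encoding a linear predictor by the updates of an online algorithm is an idea of Zhang (2002). The fact that class counts determine a biased arg-max assignment is known from the theory of power diagrams (Aurenhammer, Hoffmann, and Aronov 1998). Our algorithm uses the perceptron argument (Novikoff 1962) and the leave-one-out analysis of stable compression (Vapnik and Chervonenkis 1974; Bousquet et al. 2020). The lower bound uses rarely observed points, as in Ehrenfeucht et al. (1989). We prove every statement that we need.

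## Analytical Framework

In this section, we describe the setting and then state the bound that holds for all classifiers.

### Problem Setup

The sample consists of $N$ independent instances $z=(\mathbf x,y,c)$ from a distribution $\mathcal D$, with $y\in[L]$, $L\ge2$, and $c\in[0,1]$. The cost may depend on both the input and the label. A classifier $h\in\mathcal H$ has scores $\sigma(W^\top\phi(\mathbf x))\in[0,1]^L$, where each column $w_y$ of $W$ has norm at most $\Lambda$, and it predicts a label with the highest score. The backbone $\phi$ maps into $\mathbb R^d$ and is fixed independently of the sample, as the proof of He et al. also requires.

We assume that $\sigma_y(u)-\sigma_{y'}(u)$ has the same sign as $u_y-u_{y'}$, and that

$$
|\sigma_y(u)-\sigma_{y'}(u)|\le L_\sigma|u_y-u_{y'}|.
$$

Swapping two coordinates shows that this inequality holds for every permutation-equivariant $L_\sigma$-Lipschitz map. Softmax and the coordinatewise sigmoid are therefore covered. He et al. state only the Lipschitz condition, but Appendix D shows that their bound also needs more than this.

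Let $\rho_h(z)$ be the score of the true label minus the largest other score. For a fixed $\rho\in(0,1)$, put $\Phi_\rho(a)=\min\{1,\max\{0,1-a/\rho\}\}$ and

$$
R(h)=\mathbb E\big[c\,\mathbb I[h(\mathbf x)\ne y]\big],\qquad
\widehat R_\rho(h)=\frac1N\sum_{i=1}^Nc_i\Phi_\rho(\rho_h(z_i)).
$$

We work in units of the margin. Write $x=(L_\sigma\Lambda/\rho)\phi(\mathbf x)$ and divide the heads by $\Lambda$, so that $\|w_y\|\le1$. Define

$$
m_W(z)=\min_{y'\ne y}\langle w_y-w_{y'},x\rangle .
$$

The assumption on $\sigma$ gives

$$
h(\mathbf x)\ne y\ \Rightarrow\ m_W(z)\le0,\qquad
m_W(z)\le\tfrac12\ \Rightarrow\ \Phi_\rho(\rho_h(z))\ge\tfrac12. \tag{2}
$$

We call $\mathcal D$ *realizable* if some $W^*$ with columns of norm at most one has $m_{W^*}\ge1$ almost surely on $\{c>0\}$. This holds whenever some $h\in\mathcal H$ has zero expected margin risk.

### Region-Based Risk Bound

Consider a measurable partition $R_1,\dots,R_K$ of the feature space. Region $k$ has mass $p_k>0$, costs at most $C_k\in(0,1]$, mean feature $\mu_k$, and finite variance

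$$
v_k=\mathbb E\big[\|x-\mu_k\|^2\mid x\in R_k\big]=(L_\sigma\Lambda/\rho)^2\,\mathrm{Var}_k(\phi).
$$

We call $(p_k,C_k,v_k)_{k\le K}$ the *profile*. For $\beta>0$, define

$$
\mathcal E(\beta)=\min_{A\subseteq[K]}\Bigg\{\sum_{k\notin A}C_k\min\Big(p_k,\frac1N+p_kv_k\Big)+\frac LN\sum_{k\in A}C_k+\sqrt{\frac\beta N\sum_{k\in A}C_k^2p_kv_k}\Bigg\}. \tag{3}
$$

Each region is thus accounted for in one of three ways. It can be *ignored*, at price $C_kp_k$. The label near its center can be *memorized*, at price $C_k(1/N+p_kv_k)$. Or it can be *fitted*, which places it in $A$.

**Theorem 1.** *For every $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the following holds for all $h\in\mathcal H$ and all partitions simultaneously:*

$$
R(h)\le6\widehat R_\rho(h)+128\,\mathcal E\big(L\log(4L)\big)+\frac{4\log(1/\delta)}N .
$$

**Remark 1.** The assumptions of He et al. force $\widehat R_\rho(\widehat h)=0$ almost surely, so Theorem 1 bounds the excess risk of their classifier. Taking $A=\{k:p_kv_k>L/N\}$ gives

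$$
\mathcal E\big(L\log(4L)\big)\le\frac1N\sum_kC_k+2\sqrt{L\log(4L)}\sum_kC_k\sqrt{\frac{p_kv_k}N}.
$$

Up to a universal constant, the new bound is therefore never worse than (1). The loss-variance term disappears, and $K\log(K/\delta)$ becomes $\sum_kC_k+\log(1/\delta)$.

The gain can be much larger. For $K$ equally likely regions of variance $v$, the term $L\sqrt{Kv/N}$ is replaced by $\sqrt{L\log(4L)v/N}+KL/N$. With $L$ and $v$ fixed and $K=\sqrt N$, the rate improves from $N^{-1/4}$ to $N^{-1/2}$.

**Remark 2.** The partition may be chosen after seeing the data, with its profile evaluated under $\mathcal D$. The quantity to minimize is the cost-weighted $k$-means objective $\sum_kC_k^2p_kv_k$, against a charge of at most $LC_k/N$ per region. Splitting a region never increases this objective, although it can increase the first term of (1).

Theorem 1 follows from a statement that uses the individual costs and the whole tail of each region. Write $\mathbb E_k[f]=\mathbb E[f\,\mathbb I[x\in R_k]]$.

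**Proposition 1.** *Fix a partition, arbitrary centers $\mu_k$, and $\lambda>0$. For $x\in R_k$, let $r=\|x-\mu_k\|$ and $\pi=4L\exp(-\lambda/(cr^2))$, with $\pi=0$ if $cr^2=0$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$
R(h)\le6\widehat R_\rho(h)+\frac{256\lambda L+4\log(1/\delta)}N+\sum_{k=1}^K\mathrm{Conf}_k,
$$

*in which*

$$
\mathrm{Conf}_k=\min\Big\{\mathbb E_k[c],\ \ \frac{8C_k}N+\mathbb E_k\big[c\,\mathbb I[r>\tfrac18]\big],\ \ \frac{16LC_k}N+16\,\mathbb E_k[c\min(1,\pi)]\Big\}.
$$

**Remark 3.** Suppose that $cr^2\le\tau$ almost surely, where $0<\tau\le N$. Taking $\lambda=\tau\log(eN/\tau)$ bounds the risk of every classifier with $\widehat R_\rho(h)=0$ by

$$
O\Big(\frac{L\sum_kC_k+L\tau\log(eN/\tau)+\log(1/\delta)}N\Big).
$$

For $L=2$ and $K=1$, this recovers the zero-margin-loss rate of Larsen and Schalburg (2025). In general, it replaces the global radius by a cost-weighted radius within regions.

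## Optimal Learning by Cycle Updates

In this section, we give an algorithm that attains $\mathcal E(L)$ and show that this rate cannot be improved.

### The Cycle Perceptron

The algorithm keeps one matrix $W$ and a separate bias vector for each region. Given $W$ and a set of *active* examples, form a directed multigraph on $[K]\times[L]$. For each $y\ne y_i$, an active example $i$ in region $k$ contributes an arc $(i,y)$ from $(k,y_i)$ to $(k,y)$, with length

$$
\langle w_{y_i}-w_y,x_i\rangle-\tfrac12 .
$$

Biases that give every active example margin $1/2$ exist exactly when this graph has no negative cycle.

Give each example an independent uniform tag in $[0,1]$, and order the arcs by tag and then by $y$. One set of arcs *precedes* another if the last arc of their symmetric difference lies in the second set.

**Algorithm 1: Cycle Perceptron**

1. Discard the examples of cost zero. Make all others active, and set $W=0$.
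2. While there is a negative cycle:
   - Take the first negative simple cycle. Let $i_1,\dots,i_m$ be its examples in cyclic order, with $i_0=i_m$.
   - Let $\Psi$ be the matrix whose column $y_{i_t}$ is $x_{i_t}-x_{i_{t-1}}$ for each $t$, and whose other columns are zero.
   - Set $W\leftarrow W+m\Psi/(2\|\Psi\|_F^2)$ and deactivate $i_1,\dots,i_m$.
3. Let $b_{k,y}$ be the least length of a path ending at $(k,y)$, allowing the empty path.
4. Given $x\in R_k$, if some positive-cost training example lies at distance less than $1$, output the label of the one with the smallest tag. Otherwise output $\arg\max_y\{\langle w_y,x\rangle+b_{k,y}\}$.

To find the first negative cycle, scan the arcs from last to first, and drop an arc whenever the Bellman–Ford algorithm finds a negative cycle without it. There are at most $N/2$ updates, so the algorithm uses polynomially many arithmetic operations. It needs the partition, but not the profile or the centers.

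**Theorem 2.** *If $\mathcal D$ is realizable, the output $\widehat h$ of Algorithm 1 satisfies*

$$
\mathbb E R(\widehat h)\le4\,\mathcal E(L).
$$

*If, in addition, the cost is a known function of the feature, a learner that is given no partition attains $4\inf\mathcal E(L)$, where the infimum is over all partitions.*

### A Matching Lower Bound

Fix a partition and a profile. Let $\mathcal P$ be the set of realizable distributions under which region $k$ has mass $p_k$, costs at most $C_k$, and variance at most $v_k$. Define

$$
\mathfrak M=\inf_{\widehat h}\sup_{\mathcal D\in\mathcal P}\mathbb ER(\widehat h).
$$

The infimum includes randomized learners that know the profile and may output any classifier.

**Theorem 3.** *For every $N\ge1$, every $L\ge2$, every profile, and every $d\ge K+L+N$, there is a partition of $\mathbb R^d$ for which*

$$
\frac{\mathcal E(L)}{600}\le\mathfrak M\le4\,\mathcal E(L).
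$$

**Remark 4.** For $K$ equally likely regions with $C_k=1$ and $v_k=v$, Theorem 3 reads

$$
\mathfrak M\asymp\min\Big\{1,\ \ \frac KN+v,\ \ \frac{KL}N+\sqrt{\frac{Lv}N}\Big\}.
$$

The product $KL$ is thus unavoidable, even though the heads are shared and bounded. Subtracting the region centers has a statistical price.

## Limitations and Conclusion

We have determined the minimax risk of realizable cost-aware classification for every region profile. We have also shown that any classifier with zero empirical margin risk comes within a factor $O(\sqrt{\log L})$ of this rate, apart from the confidence term. Several limitations remain. (1) The backbone is fixed, and the profile consists of population quantities. (2) The rate without logarithms is proved in expectation, for a predictor outside $\mathcal H$, and its partition-free version is not computationally efficient. (3) The lower bound uses high dimension and lets costs depend on the region. It does not impose the conditional independence of input and cost given the label that appears in the model of He et al. The upper bounds hold with or without that independence.

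## Appendix A: Proof of Theorem 1

We first count the error patterns that free biases can create.

**Lemma 1.** *Let $J$ be a finite set, with labels $y_j\in[L]$ and real scores $s_{jy}$. For $b\in\mathbb R^L$, let $a_b(j)$ be the smallest maximizer of $y\mapsto s_{jy}+b_y$. Let $\mathcal F$ be the family of the sets $\{j:a_b(j)\ne y_j\}$. Then*

$$
\sum_{E\in\mathcal F}e^{-|E|/8}\le33^L .
$$

*Proof.* Suppose that $a=a_b$ and $a'=a_{b'}$ use each label equally often. Summing

$$
s_{j,a(j)}+b_{a(j)}\ge s_{j,a'(j)}+b_{a'(j)}
$$

over $j$ cancels the biases and gives $\sum_js_{j,a(j)}\ge\sum_js_{j,a'(j)}$. The reverse inequality holds by symmetry, so each displayed inequality is an equality. The tie-breaking rule then gives $a(j)\le a'(j)$, and symmetry gives $a=a'$.

An assignment is therefore determined by the difference $u\in\mathbb Z^L$ between its label counts and the true label counts. If its error set is $E$, then $\|u\|_1\le2|E|$. Hence the sum is at most $\big(\sum_{n\in\mathbb Z}e^{-|n|/16}\big)^L\le33^L$. ∎

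### Proof of Proposition 1

Call a region ignored, memorized or fitted according to which term attains $\mathrm{Conf}_k$, breaking ties arbitrarily. Let $A_1$ and $A_2$ index the memorized and the fitted regions. Define

$$
G_1=\{z:c>0,\ x\in\textstyle\bigcup_{k\in A_1}R_k,\ r\le\frac18\},\qquad
G_2=\{z:c>0,\ x\in\bigcup_{k\in A_2}R_k,\ \pi\le1\}.
$$

With $G=G_1\cup G_2$, put

$$
f_W=c\,\mathbb I_G\,\mathbb I[m_W\le0],\qquad g_W=c\,\mathbb I_G\,\mathbb I[m_W\le\tfrac12],\qquad \psi=c\pi\,\mathbb I_{G_2}\in[0,1].
$$

By (2),

$$
R(h)\le\mathbb E[c\,\mathbb I_{G^c}]+\mathbb Ef_W,\qquad \sum_{i=1}^Ng_W(z_i)\le2N\widehat R_\rho(h). \tag{4}
$$

Let $X=\frac14\sup_W\{N\mathbb Ef_W-3\sum_{i\le N}g_W(z_i)\}$ and $B=2\sum_{k\in A_1}C_k+4L\sum_{k\in A_2}C_k$. We will prove

$$
\log\mathbb Ee^X\le64\lambda L+B+4N\mathbb E\psi. \tag{5}
$$

**Step 1: Symmetrization.** Draw a second sample $z_{N+1},\dots,z_{2N}$. Let $\epsilon_1,\dots,\epsilon_N$ be independent uniform signs, and set $\epsilon_{N+i}=-\epsilon_i$. Jensen's inequality and exchangeability give

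$$
\mathbb Ee^X\le\mathbb E\exp\sup_W\Big\{\frac14\sum_{j:\epsilon_j=1}f_W(z_j)-\frac34\sum_{j:\epsilon_j=-1}g_W(z_j)\Big\}. \tag{6}
$$

Condition on the $2N$ instances, and let $I=\{j:z_j\in G\}$. For each $W$ we will construct a set $E_W$, not depending on the signs, such that

$$
\{j\in I:m_W(z_j)\le0\}\subseteq E_W\subseteq\{j\in I:m_W(z_j)\le\tfrac12\}. \tag{7}
$$

Write $I_t=\{j\in I:c_j>t\}$ and $Y(E)=\sum_{j\in E}(\epsilon_j/2-1/4)$. By (7), the expression in braces in (6) is at most

$$
\sum_{j\in E_W}c_j\Big(\frac{\epsilon_j}2-\frac14\Big)=\int_0^1Y(E_W\cap I_t)\,dt. \tag{8}
$$

For a fixed set $E$, paired signs cancel and the remaining signs are independent. Thus

$$
\mathbb E_\epsilon e^{Y(E)}\le\cosh(1/2)^{|E|}e^{-|E|/4}\le e^{-|E|/8}. \tag{9}
$$

**Step 2: Memorized regions.** Let $J$ be the part of $I$ in one memorized region. Its features are within distance $1/4$ of each other, so each function $\langle w_y-w_{y'},\cdot\rangle$ varies by at most $1/2$ on them.

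Suppose that some point of $J$ has margin greater than $1/2$, and let $y$ be its label. Then all points of $J$ with label $y$ have positive margin, and all others have negative margin. In this case set $E_W\cap J=\{j\in J:y_j\ne y\}$. Otherwise set $E_W\cap J=J$. Both choices satisfy (7).

If $J\cap I_t$ contains $s\ge1$ distinct labels, the sum of $e^{-|E|/8}$ over the possible sets $E=E_W\cap J\cap I_t$ is at most

$$
1+se^{-(s-1)/8}\le5. \tag{10}
$$

**Step 3: Fitted regions.** Process the indices with $z_j\in G_2$ in a fixed order of nonincreasing cost. Maintain one matrix $\widetilde W$ for all regions, initially zero. At an index $j$ in region $k$, let $\xi_j=x_j-\mu_k$.

Call $j$ *marked* if $|\langle w_y-\widetilde w_y,\xi_j\rangle|\ge1/8$ for some $y$. In that case, take the smallest such $y$, let $\eta$ be the sign of the inner product, and update

$$
\widetilde w_y\leftarrow\widetilde w_y+\frac{\eta\,\xi_j}{8r_j^2}.
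$$

This reduces $\|W-\widetilde W\|_F^2$ by at least $1/(64r_j^2)$. Since $\|W\|_F^2\le L$,

$$
\sum_{j\text{ marked}}r_j^{-2}\le64L. \tag{11}
$$

Put a marked index in $E_W$ exactly when $m_W(z_j)\le0$. Its *record* consists of $y$, $\eta$ and this membership bit, and so has at most $4L$ possible values.

An unmarked index has a blank record. For such an index in region $k$, use the current $\widetilde W$ to define

$$
s_{jy}=\langle\widetilde w_y,\xi_j\rangle-\tfrac14\mathbb I[y=y_j],\qquad b_y=\langle w_y,\mu_k\rangle .
$$

Put $j$ in $E_W$ exactly when $a_b(j)\ne y_j$, in the notation of Lemma 1. Since $j$ is unmarked, the margin of $y_j$ under the scores $s_{jy}+b_y$ lies strictly between $m_W(z_j)-1/2$ and $m_W(z_j)$. Hence (7) holds.

**Step 4: Counting at each cost level.** Define

$$
\ell_t(W)=\sum_{j\in I_t\text{ marked}}\frac\lambda{c_jr_j^2},\qquad
Z_t=\max_W\{Y(E_W\cap I_t)-\ell_t(W)\}.
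$$

By (11), $\int_0^1\ell_t(W)\,dt\le64\lambda L$. So (8) is at most $64\lambda L+\int_0^1Z_t\,dt$.

The fitted indices in $I_t$ form a prefix of the processing order. Their records therefore determine $\ell_t(W)$, the membership of the marked indices, and the scores $s_{jy}$ of the unmarked indices in $I_t$. Given these records, the rest of $E_W\cap I_t$ in each fitted region depends only on that region's bias vector, so Lemma 1 applies. Moreover, the sum of $e^{-\ell_t}$ over all strings of records is at most $\prod_{j\in I_t,\,z_j\in G_2}(1+\pi_j)$.

Now bound the maximum in $e^{Z_t}$ by a sum over record strings and sets. Regions with $C_k\le t$ do not meet $I_t$. By (9), (10) and Lemma 1, we get $\mathbb E_\epsilon e^{Z_t}\le e^{B_t}$, where

$$
B_t=\sum_{j\in I_t,\,z_j\in G_2}\pi_j+2\,|\{k\in A_1:C_k>t\}|+4L\,|\{k\in A_2:C_k>t\}|.
$$

Jensen's inequality in $t$ gives $\mathbb E_\epsilon\exp\int_0^1(Z_t-B_t)\,dt\le1$. Also $\int_0^1B_t\,dt=B+\sum_{j\le2N}\psi(z_j)$. Averaging over the instances yields

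$$
\mathbb Ee^X\le e^{64\lambda L+B}\,(\mathbb Ee^\psi)^{2N}.
$$

Since $e^\psi\le1+2\psi$ on $[0,1]$, this proves (5).

Finally, Markov's inequality, (4) and (5) show that, with probability at least $1-\delta$, every $h$ satisfies

$$
R(h)\le6\widehat R_\rho(h)+\frac{256\lambda L+4B+4\log(1/\delta)}N+\mathbb E[c\,\mathbb I_{G^c}]+16\,\mathbb E\psi .
$$

Collecting the terms region by region proves the proposition. ∎

### From Proposition 1 to Theorem 1

For $u>0$ we have $\min(1,4Le^{-u})\le\log(4L)/u$. This is immediate for $u\le\log(4L)$, and it follows for larger $u$ because $ue^{-u}$ decreases on $[1,\infty)$. Hence $c\min(1,\pi)\le\log(4L)\,c^2r^2/\lambda$.

Take the regional means as centers, and let $A$ attain $\mathcal E(L\log(4L))$. For $k\notin A$, Markov's inequality gives

$$
\mathrm{Conf}_k\le64\,C_k\min(p_k,1/N+p_kv_k).
$$

With $Q=\sum_{k\in A}C_k^2p_kv_k$, the remaining regions and the shared term contribute at most

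$$
\frac{16L}N\sum_{k\in A}C_k+\frac{16\log(4L)\,Q}\lambda+\frac{256\lambda L}N .
$$

The infimum of the last two terms over $\lambda>0$ is $128\sqrt{L\log(4L)Q/N}$.

The random variable $\Delta=\sup_h\{R(h)-6\widehat R_\rho(h)\}$ depends on neither the partition nor $\lambda$. Each choice of these gives a deterministic number $t$ with $\mathbb P(\Delta>t)\le\delta$. By continuity of probability, the infimum of these numbers has the same property. This proves the theorem for all partitions at once. ∎

## Appendix B: Proof of Theorem 2

Run Algorithm 1 on $N+1$ tagged examples, and write $r_i=\|x_i-\mu_k\|$ for $x_i\in R_k$. We bound the total cost of the leave-one-out errors.

**Progress of an update.** A simple cycle stays within one region, and its examples have distinct labels. Its length is

$$
\sum_{t=1}^m\langle w_{y_{i_t}}-w_{y_{i_{t+1}}},x_{i_t}\rangle-\frac m2=\langle W,\Psi\rangle-\frac m2,
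$$

where indices are cyclic. Thus $\langle W,\Psi\rangle<m/2$, while realizability gives $\langle W^*,\Psi\rangle\ge m$. In particular, $\Psi\ne0$. The update reduces $\|W^*-W\|_F^2$ by at least $m^2/(4\|\Psi\|_F^2)$.

Put $S=\sum_tr_{i_t}^2$, so that $\|\Psi\|_F^2\le4S$. Since $\|W^*\|_F^2\le L$, summing over the selected cycles gives $\sum m^2/S\le16L$. These cycles use disjoint sets of examples. For every $A\subseteq[K]$, the Cauchy–Schwarz inequality therefore gives

$$
\sum_{k\in A}C_k\,|\{i\text{ deactivated}:x_i\in R_k\}|\le4\sqrt{L\sum_{k\in A}C_k^2\sum_{i:x_i\in R_k}r_i^2}. \tag{12}
$$

**Stability.** Add a source to the final graph, with an arc of length zero to every vertex, and fix a shortest-path tree. Its distances are the numbers $b_{k,y}$, and it uses arcs of at most $L-1$ examples in each region.

Suppose that a positive-cost example is still active and has no arc in the tree. Remove it and rerun the algorithm. At each step, the previously selected cycle is still present and still first. The run therefore ends with the same $W$. The tree is intact, so the biases are also the same. These biases satisfy

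$$
b_{k,y}\le b_{k,y_i}+\langle w_{y_i}-w_y,x_i\rangle-\tfrac12\qquad(y\ne y_i)
$$

for the removed example $i$. Hence the arg-max rule classifies it correctly.

**The neighbor rule.** Positive-cost examples $(x,y)$ and $(x',y')$ with $y\ne y'$ satisfy $\langle w_y^*-w_{y'}^*,x-x'\rangle\ge2$, and so $\|x-x'\|\ge1$. The neighbor rule therefore never errs on a positive-cost example. It follows that each region has at most one leave-one-out error among its positive-cost examples with $r_i<1/2$.

**Conclusion.** Let $n_k$ count the examples in region $k$, and let $o_k$ count those among them with $r_i\ge1/2$. By (12) and the two preceding paragraphs, the total cost of the leave-one-out errors is at most

$$
\sum_{k\notin A}C_k\min(n_k,1+o_k)+L\sum_{k\in A}C_k+4\sqrt{L\sum_{k\in A}C_k^2\sum_{i:x_i\in R_k}r_i^2}. \tag{13}
$$

The algorithm is symmetric in the tagged examples, so the expected total cost equals $(N+1)\mathbb ER(\widehat h)$. We also have

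$$
\mathbb En_k=(N+1)p_k,\qquad \mathbb Eo_k\le4(N+1)p_kv_k,\qquad \mathbb E\sum_{i:x_i\in R_k}r_i^2=(N+1)p_kv_k .
$$

Applying Jensen's inequality to (13) gives $\mathbb ER(\widehat h)\le4\mathcal E(L)$.

For the second claim, note that (13) holds for any grouping of the $N+1$ examples, any centers and any $A$, with $C_k$ the largest cost in group $k$. If the cost is a known function of the feature, (13) can be evaluated without labels.

Given a test feature, the learner tags it and adds it to the training features. It chooses a grouping that minimizes the infimum of (13) over centers and $A$, breaking ties by tags. It then runs Algorithm 1 on the training examples with these groups as regions. The grouping is the same whichever example is held out, so the leave-one-out bound still applies. Its value is at most (13) for every fixed partition. Taking expectations completes the proof. ∎

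## Appendix C: Proof of Theorem 3

The upper bound is Theorem 2. For the lower bound, we split $\mathcal E(L)$ into three terms and give a construction for each.

### Splitting the Rate

Put $u_k=p_k\min(1,v_k)$ and

$$
T_1=\sum_kC_k\min(p_k,1/N),\qquad T_2=\sum_kC_k\min(u_k,L/N).
$$

Sums with $v_k$ in a denominator omit the regions with $v_k=0$.

**Lemma 2.** *There are numbers $a_k\in[0,u_k]$ with $\sum_ka_k^2/(p_kv_k)\le L/N$ such that $T_3=\sum_kC_ka_k$ satisfies $\mathcal E(L)\le T_1+T_2+2T_3$.*

*Proof.* If $a=u$ meets the constraint, take it. Otherwise take $a_k=\min(u_k,tC_kp_kv_k)$, choosing $t>0$ by continuity so that the constraint is an equality. Let $A_0=\{k:a_k<u_k\}$ and $Q=\sum_{k\in A_0}C_k^2p_kv_k$.

In the first case $Q=0$. In the second, $T_3\ge tQ$ and

$$
T_3\ge\frac1t\sum_k\frac{a_k^2}{p_kv_k}=\frac L{tN}.
$$

In both cases, $\sqrt{LQ/N}\le T_3$ and $\sum_{k\notin A_0}C_ku_k\le T_3$.

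Use $A=\{k\in A_0:u_k\ge L/N\}$ in (3), together with $\min(p_k,1/N+p_kv_k)\le\min(p_k,1/N)+u_k$. The claim follows because

$$
\sum_{k\in A_0\setminus A}C_ku_k+\frac LN\sum_{k\in A}C_k\le T_2. \qquad ∎
$$

### Hidden Atoms

Take an orthonormal basis $f_1,\dots,f_K,e_0,e_1,\dots$ of $\mathbb R^d$. Let $M=2\sqrt K$, and let $R_k$ be the Voronoi cell of $Mf_k$. Then $Mf_k+\xi\in R_k$ whenever $\xi$ is spanned by the vectors $e_j$. Put $J=\lfloor L/2\rfloor\ge L/3$, and call $\{2j-1,2j\}$ the $j$-th pair of labels.

Each construction contains *hidden atoms*. A hidden atom in region $k$ has cost $C_k$ and mass $q\le1/(2N)$. Its label is drawn once, uniformly from a specified pair and independently of the other labels. The atom is absent from the sample with probability $(1-q)^N\ge1/2$, and in that case every learner errs on it with probability at least $1/2$. So if every choice of labels gives a distribution in $\mathcal P$, then

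$$
\mathfrak M\ge\frac14\sum_kC_k\cdot(\text{hidden mass in }R_k). \tag{14}
$$

In each construction, every positive-cost instance has logit at least $1$ for its own label and at most $0$ for all others. These distributions therefore also have zero margin risk in the sense of He et al., for any admissible coordinatewise $\sigma$ with $\sigma(\rho/L_\sigma)-\sigma(0)=\rho$.

**One label per region.** Put all of region $k$ at $Mf_k$, so that its variance is zero. Mass $\min(p_k,1/(2N))$ forms a hidden atom with label $\omega_k\in\{1,2\}$. The rest has label $1$ and cost zero. The heads $w_y=M^{-1}\sum_{k:\omega_k=y}f_k$ have norm at most $1/2$ and realize the labels. By (14),

$$
T_1\le8\mathfrak M .
$$

In the next two constructions, all mass of region $k$ outside the hidden atoms lies at the *base point* $Mf_k+4e_0$, with label $1$ and cost $C_k$. We bound the variance by the second moment about this point.

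**Many biases per region.** For each $k$ and each $j\le J$, place a hidden atom at $Mf_k+2e_j$. Its label $\omega_{kj}$ lies in pair $j$, and its mass is

$$
q_k=\min\Big(\frac{u_k}{20J},\frac1{2N}\Big).
$$

The hidden mass is $Jq_k\le p_k$, and the variance is at most $20Jq_k/p_k\le v_k$. For $y$ in pair $j$, define

$$
w_y=\frac{e_j}2+\frac{\mathbb I[y=1]}2e_0-\frac1M\sum_k\mathbb I[y\ne\omega_{kj}]f_k .
$$

An unpaired label has head zero. Each head has squared norm at most $3/4$. At a hidden atom the correct logit is $1$, and at a base point it is at least $1$. All other logits are nonpositive. Since $Jq_k\ge\min(u_k,L/N)/20$, (14) gives

$$
T_2\le80\mathfrak M .
$$

**The shared heads.** Let $a_k$ be as in Lemma 2, and put $n_k=\lfloor Na_k/16\rfloor$. When $n_k\ge1$, put $s_k^2=Np_kv_k/n_k\ge16$. Place $n_k$ hidden atoms of mass $1/(2N)$ in region $k$. Each lies at $Mf_k+s_ke$, where $e$ is one of $e_1,e_2,\dots$ and is used by no other atom. There are at most $N/16$ atoms in total, so the dimension suffices.

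The hidden mass in region $k$ is at most $p_k/32$, and the variance is at most

$$
\frac{n_k(s_k^2+16)}{2Np_k}\le v_k.
$$

Give each atom in region $k$ the load $s_k^{-2}\le1/16$. The total load is

$$
\sum_k\frac{n_k^2}{Np_kv_k}\le\frac L{256}\le\frac J2 .
$$

Assign the atoms one at a time to a least-loaded pair of labels. Every pair ends with load at most $1/2+1/16$. Draw each atom's label from its pair.

Let $w_y$ be the sum of the vectors $e/s_k$ over the atoms labeled $y$, plus $e_0/2$ if $y=1$. These heads realize all labels, and their squared norms are at most $9/16+1/4<1$. Since $n_k/N\ge a_k/16-\min(p_k,1/N)$, (14) gives $\mathfrak M\ge(T_3/16-T_1)/8$. Hence

$$
T_3\le256\mathfrak M .
$$

By Lemma 2, $\mathcal E(L)\le(8+80+512)\mathfrak M=600\mathfrak M$. ∎

## Appendix D: The Assumption on the Normalization

We show that Lipschitz continuity of $\sigma$ alone does not imply the bound of He et al. Take $L=3$, $K=1$, $c\equiv1$ and $y\equiv1$. For even $m$, let $P=2^{m^3}$ and $\phi=(\xi,mP)\in\mathbb R^4$, where $\xi$ is uniform on $[m]^3$.

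For $0\le j<P$, the heads $w_y=(e_y,j/P)$ have norm at most $\sqrt2$ and produce the logits $\xi+jm(1,1,1)$. These $P$ translates of $[m]^3$ are disjoint subsets of $\mathbb Z^3$. On the $j$-th translate, let $\sigma$ equal $(1,0,0)$ or $(0,1,0)$ according to the $j$-th binary labeling of $[m]^3$. Each coordinate of $\sigma$ extends to a $1$-Lipschitz function from $\mathbb R^3$ to $[0,1]$.

Every binary labeling is now realized with margin one. For $N=m^3/2$, some classifier has zero empirical margin risk and errs on every unseen point, so its risk is at least $1/2$. The bound of He et al. is $O(m/\sqrt N)$ here, which tends to zero.

## References

Aurenhammer, F.; Hoffmann, F.; and Aronov, B. 1998. Minkowski-Type Theorems and Least-Squares Clustering. *Algorithmica*, 20.

Bartlett, P. L.; Bousquet, O.; and Mendelson, S. 2005. Local Rademacher Complexities. *Annals of Statistics*, 33(4).

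Bousquet, O.; Hanneke, S.; Moran, S.; and Zhivotovskiy, N. 2020. Proper Learning, Helly Number, and an Optimal SVM Bound. In *COLT*.

Chuang, C.-Y.; Mroueh, Y.; Greenewald, K.; Torralba, A.; and Jegelka, S. 2021. Measuring Generalization with Optimal Transport. In *NeurIPS*.

Cortes, C.; DeSalvo, G.; Gentile, C.; Mohri, M.; and Zhang, N. 2019. Region-Based Active Learning. In *AISTATS*.

Cortes, C.; Mao, A.; Mohri, M.; and Zhong, Y. 2025. Balancing the Scales: A Theoretical and Algorithmic Framework for Learning from Imbalanced Data. arXiv:2502.10381.

Cortes, C.; Mao, A.; Mohri, M.; and Zhong, Y. 2026. Optimized Deferral for Imbalanced Settings. arXiv:2604.27723.

Ehrenfeucht, A.; Haussler, D.; Kearns, M.; and Valiant, L. 1989. A General Lower Bound on the Number of Examples Needed for Learning. *Information and Computation*, 82(3).

Galanti, T.; György, A.; and Hutter, M. 2022. Generalization Bounds for Few-Shot Transfer Learning with Pretrained Classifiers. arXiv:2212.12532.

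Hanneke, S.; and Kontorovich, A. 2026. Sharp Margin-Based Generalization Bounds for Realizable SVM. arXiv:2609.17845.

He, Y.-C.; Ding, Y.-X.; Ye, H.-J.; and Zhou, Z.-H. 2024. Learning Only When It Matters: Cost-Aware Long-Tailed Classification. In *AAAI*.

Kuznetsov, V.; Mohri, M.; and Syed, U. 2014. Multi-Class Deep Boosting. In *NeurIPS*.

Larsen, K. G.; and Schalburg, N. 2025. Tight Generalization Bounds for Large-Margin Halfspaces. arXiv:2502.13692.

Lei, Y.; Dogan, Ü.; Zhou, D.-X.; and Kloft, M. 2019. Data-Dependent Generalization Bounds for Multi-Class Classification. *IEEE Transactions on Information Theory*, 65(5).

Novikoff, A. B. J. 1962. On Convergence Proofs on Perceptrons. In *Symposium on the Mathematical Theory of Automata*.

Vapnik, V.; and Chervonenkis, A. 1974. *Theory of Pattern Recognition*. Nauka.

Xu, H.; and Mannor, S. 2012. Robustness and Generalization. *Machine Learning*, 86(3).

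Zhang, T. 2002. Covering Number Bounds of Certain Regularized Linear Function Classes. *Journal of Machine Learning Research*, 2.
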